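# A MEHROTRA TYPE ALGORITHM WITH A CENTERING PREDICTOR CAN NEED Ω(n/γ²) ITERATIONS TO HALVE THE DUALITY GAP

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Asadi and Mansouri analyzed a Mehrotra type algorithm for linear programming whose damped second order term comes from a pure centering predictor. In the negative infinity neighborhood with parameter $\gamma$, their analysis gives $O(n/\gamma^2)$ iterations to halve the duality gap. We prove a matching lower bound for all sufficiently small $\gamma$ and all even $n\ge n_0(\gamma)$. It holds for every choice of step lengths that keeps the iterates in the neighborhood. Our problems have real data and an off-center starting point. One inequality in the published damping rule needs a repair, and the repaired inequality is inactive in our examples. Without the second order term, $O(n/\gamma)$ iterations suffice, so this term can slow the method by a factor of order $1/\gamma$. Some restriction on $n$ is necessary, since we also prove the upper bound $O((n/\gamma)^{4/3})$.

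*2020 Mathematics Subject Classification.* 90C05, 90C51.

*Key words and phrases.* Interior-point algorithm, linear programming, wide neighborhood, predictor-corrector, lower bound.

## 1. Introduction.

Interior-point methods have been a main tool for linear programming (LP) since the work of Karmarkar [8]. The primal-dual method of Kojima, Mizuno and Yoshise [9] keeps each complementarity product above a fraction $\gamma$ of the average. For fixed $\gamma$, it reduces the duality gap by a factor $\varepsilon$ in $O(n\log\frac1\varepsilon)$ iterations.

Mehrotra [10] added a second order term, computed from a predictor direction, to the Newton system. This term is useful in practice, but Cartis [6] and Salahi, Peng and Terlaky [11] gave examples in which it does harm. The latter authors obtained polynomial bounds by safeguarding and damping it. Almeida and Teixeira [3] proved polynomiality of another variant. Asadi and Mansouri [4] then studied an algorithm whose predictor is a pure centering direction and whose second order term is damped. With its constants made explicit, their proof gives $O(n\gamma^{-2}\log\frac1\varepsilon)$ iterations for $\gamma\le1/3$. One factor $1/\gamma$ comes from the centering predictor, whose squared scaled norm can be of order $n/\gamma$.

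The closest lower bound that we know is due to Todd and Ye [12]. They showed that a class of long-step methods can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Deza, Nematollahi and Terlaky [7] obtained $\sqrt n$, up to logarithmic factors, for following the central path of redundant Klee–Minty cubes. The bounds in [1, 2] are exponential in the dimension, but they involve an enormous range of the gap. None of these bounds grows as the neighborhood is widened.

In this paper, we show that both the factor $n$ and the factor $\gamma^{-2}$ in [4] are attained. For small $\gamma$ and even $n\ge n_0(\gamma)$, we construct an LP with real data and an off-center starting point from which halving the gap takes $\Omega(n/\gamma^2)$ iterations. This holds for arbitrary step lengths within the neighborhood, with the damping rule repaired as in Section 2. On the same problem, the longest-step method without the second order term takes $O(n/\gamma)$ iterations. We also improve the bound of [4] when $n$ is much smaller than $\gamma^{-2}$.

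The mechanism is as follows. The damping rule holds a constant fraction of the products near $2\gamma$ times the average, so the predictor stays large. The second order term transfers complementarity from these products to one small group of variables after another. This makes a certain linear function of the iterate oscillate at speed $\sqrt{n/\gamma}$. We arrange that the predictor hardly changes this function, so the corrector does not compensate for the second order error of its motion. That error falls on two products near the boundary of the neighborhood.

We borrow the repetition of constraints from [7], and folding by absolute values from Ben-Tal and Nemirovski [5]. The change of variables in Lemma 2.2 is the classical Cayley transform, used as in the theory of lossless networks.

Throughout, $\|\cdot\|$ is the Euclidean norm, $e$ is the all ones vector, and $a^+=\max\{a,0\}$ for a number $a$. Products and quotients of vectors are componentwise.

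Section 2 states the algorithm, proves the upper bounds, and represents LPs by networks. Section 3 constructs the problems, and Section 4 proves the lower bound. Section 5 contains concluding remarks.

## 2. The algorithm and its preliminaries.

Let $A$ have full row rank, and consider
$$
(P)\quad\min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Tu: A^Tu+v=c,\ v\ge0\},
$$
with $x,v\in\mathbb R^n$. Put $\mu=x^Tv/n$. The neighborhood $\mathcal N_\infty^-(\gamma)$ consists of the strictly feasible points with $xv\ge\gamma\mu e$. We assume $0<\gamma\le1/3$ and write $\sigma=\gamma/(1-\gamma)$.

The predictor direction solves
$$
A\Delta x^a=0,\quad A^T\Delta u^a+\Delta v^a=0,\quad v\Delta x^a+x\Delta v^a=\mu e-xv. \tag{1}
$$
The damping factor is the largest $\alpha_a\in[0,1]$ such that
$$
\alpha_a\Delta x^a\Delta v^a\le \tfrac12xv\quad\text{and}\quad \alpha_a^2\Delta x^a\Delta v^a\ge-xv. \tag{2}
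$$
The corrector direction solves
$$
A\Delta x=0,\quad A^T\Delta u+\Delta v=0,\quad v\Delta x+x\Delta v=\sigma\mu e-xv-\alpha_a\Delta x^a\Delta v^a. \tag{3}
$$

**Algorithm 1.**

> **Require:** a point of $\mathcal N_\infty^-(\gamma)$ with normalized gap $\mu_0$, and $\varepsilon\in(0,1/2]$.
>
> **while** $\mu>\varepsilon\mu_0$ **do**
>
> (a) Solve (1) and find $\alpha_a$ from (2).
>
> (b) Solve (3).
>
> (c) Move along $(\Delta x,\Delta u,\Delta v)$ by the largest $\alpha\in(0,1]$ that gives a point of $\mathcal N_\infty^-(\gamma)$.
>
> **end while**

Two remarks are needed.

1. In [4], the second inequality of (2) is printed as $(x+\Delta x^a)(v+\Delta v^a)\ge\mu e$. This says $\Delta x^a\Delta v^a\ge0$, which by orthogonality holds only if $\Delta x^a\Delta v^a=0$. The analysis uses it only to obtain [4, Lemma 3.4], whose lower inequality we have put in (2). Our lower bound also holds if that inequality is dropped or replaced by the usual ratio test.

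2. A *run* is any sequence obtained by using, in (c), arbitrary step lengths $\alpha_k\in(0,1]$ that give points of $\mathcal N_\infty^-(\gamma)$. Put $t_k=\sum_{l<k}\alpha_l$. Then $\mu_{k+1}=(1-(1-\sigma)\alpha_k)\mu_k$, so $\mu_k\ge(1-t_k)\mu_0$.

The next lemma follows the argument of [4]. Its new part is the exponent $4/3$.

**Lemma 2.1.** *At every point of $\mathcal N_\infty^-(\gamma)$ we have $\|\Delta x\Delta v\|_1\le n\mu/\gamma$. Algorithm 1 stops after*
$$
O\left(\min\{n/\gamma^2,\ (n/\gamma)^{4/3}\}\log\tfrac1\varepsilon\right)
$$
*iterations. With $\alpha_a$ replaced by $0$, it stops after $O((n/\gamma)\log\frac1\varepsilon)$ iterations.*

**Proof.** Normalize $\mu=1$. Put $w=xv$, $\pi=\Delta x^a\Delta v^a$ and $E=\sum_i\alpha_a^2\pi_i^2/w_i$. We have $e^T\pi=0$ and $\pi_i\le(1-w_i)^2/(4w_i)$. Since $\alpha_a^2|\pi_i|\le w_i$,
$$
E\le\|\pi\|_1=2\sum_i\pi_i^+\le \frac n{2\gamma}.
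$$
If $w_i\le1$, then $\pi_i\le\min\{w_i/(2\alpha_a),1/(4w_i)\}\le(8\alpha_a)^{-1/2}$. Otherwise $\pi_i\le w_i/4$. Hence $\|\pi\|_1\le2n/\sqrt{\alpha_a}$. Also $E\le\alpha_a^2\|\pi\|_1^2/\gamma\le4\alpha_an^2/\gamma$, and so
$$
E^3\le\frac{4n^2}{\alpha_a}\cdot\frac{4\alpha_an^2}{\gamma}=\frac{16n^4}\gamma .
$$
Next, $\sum_i(\sigma-w_i)^2/w_i\le n$ because $\sigma\le2\gamma$. Orthogonality of $\Delta x$ and $\Delta v$ gives
$$
\|\Delta x\Delta v\|_1\le\tfrac12(\sqrt n+\sqrt E)^2\le n+E\le n/\gamma .
$$
After a step $\alpha\le2/3$, each product minus $\gamma$ times the new average is at least $\alpha\gamma/2-\alpha^2(n+E)$. Thus the step in (c) is at least $\gamma/(2(n+E))$. Since $1-\sigma\ge1/2$, the iteration bounds follow, with $E=0$ for the last one. $\square$

A *network* has finitely many nodes. Node $j$ has an integer *multiplicity* $n_j\ge1$, an *input* $y_j$, an *output* $z_j>|y_j|$, and a *weight* $W_j=z_j^2-y_j^2$. The nodes are connected by a *wiring* $y=Qz+\text{const}$, where $Q$ is orthogonal. A *signal* is an affine function of the outputs. For a signal $f$, we write $f'$ and $\Delta f$ for its increments along the predictor and the corrector. A prime never denotes a time derivative.

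**Lemma 2.2.** *Every network state is a strictly feasible point of an LP with $n=2\sum n_j$ variables, in which node $j$ accounts for $2n_j$ products equal to $W_j/n_j$. Both directions preserve the wiring. At node $j$, omitting the index elsewhere,*
$$
2zz'-2yy'=n_j\mu-W,\qquad \pi:=(z')^2-(y')^2, \tag{4}
$$
$$
2z\Delta z-2y\Delta y=r:=\sigma n_j\mu-W-\alpha_a\pi, \tag{5}
$$
$$
W^{\rm new}=W+\alpha r+\alpha^2\big((\Delta z)^2-(\Delta y)^2\big). \tag{6}
$$
*The corresponding entries of $\Delta x^a\Delta v^a$ and $\Delta x\Delta v$ are $\pi/n_j$ and $((\Delta z)^2-(\Delta y)^2)/n_j$.*

**Proof.** Let $U$ repeat coordinate $j$ exactly $n_j$ times and divide it by $\sqrt{n_j}$. The matrix $\hat Q=UQU^T+I-UU^T$ is orthogonal, and $\hat QU=UQ$. Set
$$
A=[\,I-\hat Q^T,\ I+\hat Q^T\,],\quad x=(U(z+y),U(z-y)),\quad v=(U(z-y),U(z+y)).
$$
Then $AA^T=4I$. Take $b=Ax$, $c=v$ and $u=0$ at the given state. An increment with $\Delta y=Q\Delta z$ satisfies $A\Delta x=0$ and $\Delta v=A^TU\Delta z$. Equations (4) and (5) are solvable because $\|\operatorname{diag}(y/z)Q\|<1$. Substitution shows that they give the unique solutions of (1) and (3). $\square$

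With $g=n_j\mu/W-1$, equation (4) gives
$$
\frac\pi W=\frac{g^2}4-\left(\frac{y'-gy/2}{z}\right)^2. \tag{7}
$$
Put $\theta=8\sigma^2$. We call a node *slack* if $9\gamma^2\pi\le W/2$ and $(9\gamma^2)^2\pi\ge-W/2$. A slack node satisfies (2) for every $\alpha_a\le9\gamma^2$. For small $\gamma$ and $\mu\le1$, formula (7) shows that
$$
W\ge4\gamma n_j\ \text{ and }\ \theta|y'|\le z/3\quad\Longrightarrow\quad\text{the node is slack.} \tag{8}
$$

## 3. Construction of the problems.

We choose a small absolute constant $\omega$, then $\gamma$ small in terms of $\omega$, and finally an integer $N$ large in terms of both. Constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $\omega,\gamma,N$. The symbols $O_\gamma(\cdot)$ and $o(1)$ refer to $N\to\infty$ with $\omega,\gamma$ fixed, uniformly over runs and iterations. Set
$$
w_*=\frac{2\sigma}{1+2\sigma},\quad P=\frac{\sqrt{Nw_*}}{8\sigma},\quad Y=\frac{\theta P}{\omega^2},\quad \tau=\frac{15\theta}{\omega^4},\quad K=\Big\lfloor\frac\omega{2\tau}\Big\rfloor,\quad \delta=\frac1{30}.
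$$
We may assume $\tau\le\omega^2$ and $\theta<9\gamma^2$. Note that
$$
P^2=\Omega(N/\gamma),\qquad \theta P^2=Nw_*/8,\qquad \tau\theta P^2=15Y^2 .
$$

We build the wiring by using each output exactly once. A group of unused signals may be replaced by its image under an affine isometry, and an unused signal may be spent as a node input. An affine contraction with linear part $D$ is also allowed, since appending the rows of $(I-D^TD)^{1/2}$ makes it an isometry. Signals that remain unused are called *waste*.

**The source.** The *driver* and the *clock* have multiplicity $N$, input $0$, and initial weights $w_*N$ and $N$. We mark them by the subscripts $\mathrm d$ and $\mathrm c$. A contraction of their outputs gives the signals
$$
\lambda_K=\tfrac12(z_{\rm d}-\sqrt{w_*}\,z_{\rm c})\qquad\text{and}\qquad \tfrac12z_{\rm c}.
$$

**The receivers.** Let $\nu=(1,-2,3)^T$, $\chi=\nu/\sqrt{15}$ and $a=(5,4,1)^T$. For $i=K,K-1,\dots,1$, *stage* $i$ has three *receivers* of multiplicity one, with inputs $Y+\chi_j\lambda_i$. Suppressing the stage index on $p$, define
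$$
p_j=z_j-Y-\chi_j\lambda_i,\qquad \lambda_{i-1}=\lambda_i+\chi^Tp,\qquad \tilde p=(I-\chi\chi^T)^{1/2}p .
$$
The maps $\lambda_i\mapsto(\chi\lambda_i,\lambda_i/\sqrt{15})$ and $(z_1,z_2,z_3,\lambda_i/\sqrt{15})\mapsto(\lambda_{i-1},\tilde p)$ are affine isometries. Also $\|\tilde p\|^2\ge\|p\|^2/15$.

We define a *reference trajectory* for $|t|\le\omega$, and mark its signals by bars. Let $\mu=\exp(-(1-\sigma)t)$, $W_{\rm d}=w_*N\mu$ and $W_{\rm c}=N\mu$. By (4), $\bar\lambda_K=0$ and $\bar\lambda_K'=P\sqrt\mu$. The receivers of stage $i$ obey
$$
z=\sqrt{y^2+W},\quad 2zz'-2yy'=-W,\quad \frac{dW}{dt}=-W-\theta\pi,\quad W_j(i\tau)=2\omega a_jY^2. \tag{9}
$$
Their initial weights in the LP are their reference weights at $t=0$. Reference weights are $N$ times, and reference signals are $\sqrt N$ times, functions independent of $N$. At stage $i$ we use the local time $s=t/\tau-i$, and we call $|s|\le\delta$ its *window*. The windows are disjoint.

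**Lemma 3.1.** *The reference trajectory exists, is smooth, and has positive weights. Moreover:*

*(i) At each stage, in the $C^2$ norm on $|s|\le4$,*
$$
\frac{\bar p_j}{\omega Y}=a_j\exp(\nu_j^2s)+O(\omega),\qquad \frac{\bar p_j'}{\omega P}=-\chi_ja_j\exp(\nu_j^2s)+O(\omega).
$$
*For all $s\le4$ we have $\|\bar p'\|=O(\omega P\exp(s/2))$.*

*(ii) If $\ell\in[\frac12,2]^3$ and $|s_*|\le\delta$, then at all times $\ell^T(\bar p(s)-\bar p(s_*))$ has the sign of $s-s_*$ and modulus $\Omega(\omega Y\min\{1,|s-s_*|\})$.*

*(iii) At all times, $\bar\lambda_i'$ and $\bar p'$ are $O(P)$. Each receiver has $\bar z=\Omega(\sqrt\omega\,Y)$, and the receivers have total weight at most $\theta P^2$.*

*(iv) For stage $i$, put $S_i^2=Y^2+\max_t\|\bar p\|^2+\theta\int_0^\omega\|\bar p'\|^2dt$. Then $\sum_iS_i^2+\max_t\bar\lambda_0^2=O(N)$.*

**Proof.** We omit the bars. Equations (9), and (7) with $g=-1$, give
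$$
\frac{d\log W}{dt}=-1-\frac\theta4+\theta\frac{(y'+y/2)^2}{z^2},\qquad p_j=\frac W{z+y},\qquad p_j'=-\frac{p_jy'+W/2}z .
$$
Put $X_i=(\lambda_i/Y,\lambda_i'/P-1)$ and $V_j=W_j/Y^2$. These equations become
$$
\frac{dV_j}{ds}=\nu_j^2V_j(1+\psi_1),\qquad \frac{p_j}Y=\frac{V_j}2(1+\psi_2),\qquad \frac{p_j'}P=-\frac{\chi_jV_j}2(1+\psi_3). \tag{10}
$$
The $\psi$'s are fixed functions of $X_i$, $V_j$, $Y/P$ and $\tau(1+\theta/4)$. They are smooth near the origin and vanish there. The last two arguments are at most $\omega$.

We show by downward induction that $X_i=O(\omega)$ in $C^2$, with respect to $s$, on $t\le(i+4)\tau$. This is clear for $i=K$. Suppose that these norms are at most $\sqrt\omega$ at stages $i,\dots,K$. At each such stage, $|\psi_1|\le1/2$ as long as $V_j\le\sqrt\omega$. Since $V_j=2\omega a_j$ at $s=0$, the solution exists, increases, and is $O(\omega\exp(s/2))$ for $s\le4$.

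By (10), the same bound holds for $p/Y$, $p'/P$ and the first two derivatives of these and of $V_j$. Summing the resulting geometric series over stages $i,\dots,K$ gives $X_{i-1}=O(\omega)$, with a constant independent of $i$. This closes the induction. Hence the $\psi$'s are $O(\omega)$ in $C^2$, and (i) follows.

We always have $dW/dt\ge-2W$, so a weight never falls below $0.9$ times an earlier value. Thus $z=\Omega(\sqrt\omega\,Y)$ for $s\ge4$, while $z\ge Y/2$ for $s\le4$. In particular, $d\log W/dt$ stays bounded, and the solutions extend to $t=\omega$ stage by stage.

For $|s|\le4$, statement (ii) follows from (i). For $s\le-4$, equations (10) give $p_j(s)\le p_j(s_*)/2$. For $s\ge4$, the first two receivers have $W\ge200\omega Y^2$. Since $\chi_1\chi_2<0$, one of them has $y\le Y$, and for it
$$
p_j\ge\sqrt{Y^2+W}-Y\ge90\omega Y .
$$
All $p_j$ are positive, so $\ell^Tp(s)\ge45\omega Y$, whereas $\ell^Tp(s_*)\le25\omega Y$. This proves (ii).

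The two isometries of a stage give
$$
(\lambda_{i-1}')^2+\|\tilde p'\|^2=(\lambda_i')^2+\pi_1+\pi_2+\pi_3. \tag{11}
$$
Summing over the stages yields $-\sum\pi\le P^2\mu$. The total receiver weight is $O(\omega Y^2)$ for $t\le0$ and afterwards grows at rate at most $\theta P^2$. So it is at most $\theta P^2$. Since $\pi\le W/4$, summing (11) also shows that each $(\lambda_i')^2$, and the sum of $\|p'\|^2$ over all stages, is $O(P^2)$. This proves (iii).

Finally, $\lambda_{i-1}=\lambda_i/15+\sum_j\chi_j(z_j-Y)$ and $\big|z_j-|\chi_j\lambda_i|\big|\le Y+\sqrt{W_j}$. As $\sum_j\chi_j|\chi_j|=6/15$,
$$
|\lambda_{i-1}|\le\tfrac7{15}|\lambda_i|+O\Big(Y+\sum_j\sqrt{W_j}\Big).
$$
We have $\max_tW\le2W(\omega)$ and $KY^2\le\theta P^2$. Therefore $\sum_i\max_t\lambda_i^2=O(\theta P^2)=O(N)$. Together with $p_j\le2|\lambda_i|+\sqrt{W_j}$ and the bound on the sum of $\|p'\|^2$, this proves (iv). $\square$

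**The knots.** We now build a function of $p$ that varies within the window but has almost no predictor increment there. For $|s|\le\delta$, define by a cross product
$$
G(s)=\frac{s\exp(-14s)}{16\omega^2P^2}\ \bar p'(s)\times\frac{d\bar p'}{ds}(s).
$$
Lemma 3.1(i) gives $G_j(s)=-\frac s2\big(\exp(-\nu_j^2s)+O(\omega)\big)$, with the error bounded in $C^1$. Let $M=\lceil N^{0.4}\rceil$, $s_j=-\delta+2\delta j/M$ for $0\le j\le M$, and $\ell_j=G(s_{j-1})-G(s_j)$. Since $0.51<(1-\xi)\exp(-\xi)<1.8$ for $|\xi|\le0.3$,
$$
\frac M\delta\ell_j,\quad \frac2\delta G(s_0),\quad -\frac2\delta G(s_M)\ \in\ [\tfrac12,2]^3. \tag{12}
$$
With $\beta=\frac52\delta^2\omega Y$, put
$$
\Phi_i(p)=G(s_0)^T(p-\bar p(s_0))-\sum_{j=1}^M\big(\ell_j^T(p-\bar p(s_j))\big)^+-\beta,\qquad \bar F_i=\Phi_i(\bar p).
$$

**Lemma 3.2.** *In the window of stage $i$, $\bar F_i=\beta(2-3s^2/\delta^2+O(\omega))$. Outside it, $\bar F_i\le-\beta/2$. For $s\in[s_j,s_{j+1}]$,*
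$$
G(s_j)^T\bar p'(s)=O(PM^{-2}). \tag{13}
$$
*In particular, $\ell_j^T\bar p'(s_j)=O(PM^{-2})$.*

**Proof.** By (12) and Lemma 3.1(ii), the $j$th positive part is nonzero exactly when $s>s_j$. So for $s\in(s_j,s_{j+1})$, the gradient of $\Phi_i$ at $\bar p(s)$ is $G(s_j)$. Since $\sum a_j\nu_j^2=30$, we get $d\bar F_i/ds=-\omega Y(15s+O(\omega))$. Integration gives the first claim.

Before and after the window, the gradient is $G(s_0)$ and $G(s_M)$, respectively. By Lemma 3.1(ii), $\bar F_i$ is then at most its value at the nearer end of the window.

The vector $G(s_j)$ is orthogonal to $\bar p'$ and $d\bar p'/ds$ at $s_j$. Taylor's formula gives (13), and the last claim follows. $\square$

Add to stage $i$ a family of $M$ *knots*, each of multiplicity and initial weight one, with inputs $y_j=\sqrt M\,\ell_j^T(p-\bar p(s_j))$. Then $\Phi_i=\phi-\frac1{2\sqrt M}\sum|y_j|$, where $\phi$ is affine in $p$ with gradient $\frac12(G(s_0)+G(s_M))$. The map $\tilde p\mapsto(y_1,\dots,y_M,2\phi)$ is a contraction, by (12) and $24\delta^2<1/15$.

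Replace the knot outputs isometrically by $M^{-1/2}\sum z_j$ and the $M$ waste signals $z_j-M^{-1}\sum_l z_l$. One more contraction gives
$$
F_i=\phi-\frac1{2\sqrt M}\sum_{j=1}^Mz_j .
$$

**The selectors.** Let $L_0=0$. Stage $i$ has one *selector*, of multiplicity and initial weight one, with input $(L_{i-1}-F_i)/\sqrt2$ and output $z$. From $z$ and $(L_{i-1}+F_i)/\sqrt2$ form the two signals $\frac12(L_{i-1}+F_i)\pm z/\sqrt2$. The one with the plus sign is $L_i$, and the other is waste. Thus $L_i$ approximates $\max\{L_{i-1},F_i\}$.

**The brakes.** Let $h=100\sqrt\gamma$, and let $J$ be the least integer with $2^Jh\ge N$. A *brake* on a signal $f$ consists of two chains, whose first inputs are $f/\sqrt2$ and $f/\sqrt2+h$. Each chain has $J$ *folds* and then a *sentinel*, all of multiplicity one, wired by
$$
y_{j+1}=z_j-2^{J-j}h\quad(1\le j<J),\qquad y_{J+1}=z_J+h .
$$
Folds have initial weight $8\gamma$. Sentinels have initial weight $\gamma$, and their outputs are waste. We put one brake on $z_{\rm c}/2$ and one on $L_K$.

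**Closing the wiring.** Let $d=(d_1,\dots,d_q)$ be the waste signals, shifted to vanish initially. For fixed $\gamma$, the number $q$ is of order $N^{0.4}$. So far, $(y,d)=Bz+\text{const}$ with $B^TB=I$. We introduce one more signal $d_0$ below, and assign *nominal sizes* as follows:

- $C_0S_i/\sqrt M$ to each of the $M$ differences of knot outputs at stage $i$;
- $C_0S_i$ to the six other waste signals of stage $i$;
- $C_0\sqrt N$ to the two waste signals of the source, to $\lambda_0$, to the sentinel outputs, and to $d_0$.

The absolute constant $C_0$ is fixed in Lemma 4.4. Round each size up to a power of two.

A signal of nominal size $2^m$ feeds a *ladder* of nodes with multiplicities
$$
10^4\cdot4^m,\quad10^4\cdot4^{m-1},\quad\dots,\quad10^4\cdot4,\quad R:=\lfloor N/(q+1)\rfloor .
$$
Each ladder node has initial weight equal to its multiplicity. Each output, minus its initial value, is the next input.

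Let $\zeta\in\mathbb R^{q+1}$ collect the last outputs. Let $\eta\in\mathbb R^q$ be the coordinates of its projection on $e^\perp$ in an orthonormal basis, and put $d_0=e^T(\zeta-\sqrt R\,e)/\sqrt{q+1}$. Complete $B$ to an orthogonal matrix $[B,\ B_1]$, and replace the earlier wiring by
$$
(y,d)=Bz+B_1\eta+\text{const}.
$$
The whole wiring is now orthogonal. Initially $\eta=0$. Afterwards, the inputs prescribed above are perturbed by a vector of norm at most $\|\eta\|$.

By Lemma 3.1(iv), the total multiplicity is at most $C_1N$ for an absolute constant $C_1$. Given a large even $n$, take $N=\lfloor n/(4C_1)\rfloor$. Add an isolated node wired by $y=z+\text{const}$. Choose its multiplicity to make the number of variables $n$, and its weight to make $\mu_0=1$. This weight exceeds its multiplicity, because the driver's deficit $(1-w_*)N$ exceeds the total receiver weight. The node has $\pi=0$, so it is always slack.

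Lemma 2.2 now gives an LP and a starting point in $\mathcal N_\infty^-(\gamma)$.

## 4. Analysis of the algorithm.

Fix any run on this problem. We call iteration $k$ *regular* if $t_k\le\omega$ and the following hold. The absolute constant $C_2$ is fixed in Lemma 4.5.

- **(R1)** $\sum_{l<k}\alpha_l^2\le C_2\gamma\omega/N$, each brake weight is within $4\gamma$ of its initial value, and $\|\zeta-\sqrt{R\mu}\,e\|\le N^{-0.09}$.
- **(R2)** $\|\zeta'\|\le N^{-0.09}$.
- **(R3)** All nodes except the driver are slack, $\alpha_a=W_{\rm d}/(2\pi_{\rm d})\le9\gamma^2$, and $\|\Delta\eta\|\le N^{0.21}$.

*In Lemmas 4.1–4.4 we assume that iterations $0,\dots,k-1$ are regular, that $t_k\le\omega$, and that (R1) and (R2) hold at iteration $k$.* Thus $\|\eta\|,\|\eta'\|\le N^{-0.09}$. By Lemma 2.1, the second order terms in (6) satisfy
$$
\sum_{l<k}\alpha_l^2\sum_{\rm nodes}\big|(\Delta z)^2-(\Delta y)^2\big|\le\frac n\gamma\cdot\frac{C_2\gamma\omega}N\le\frac14. \tag{14}
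$$

**Lemma 4.1.** *The inputs and outputs of the source and the receivers, the signals $\lambda_i$ and $p$, and all their predictor increments differ by $o(1)$ from their reference values at $t_k$. The clock and the receivers are slack, and $W_{\rm d}/(2\pi_{\rm d})=\theta+o(1)$.*

**Proof.** Let $Z$ consist of $\mu$ and the weights of these $3K+2$ nodes divided by $N$. Their signals and predictor increments are computed in order from $z=\sqrt{y^2+W}$ and (4). Set the input perturbations and the receiver multiplicities to zero, and put $\alpha_a=W_{\rm d}/(2\pi_{\rm d})$. The first order part of the update of $Z$ then defines a vector field $\Psi(Z)$. It is independent of $N$ and smooth near the compact reference trajectory.

On that trajectory, the driver has $g=1/(2\sigma)$, so $W_{\rm d}/(2\pi_{\rm d})=2/g^2=\theta$. Also $\sigma-\frac32w_*=-(1-\sigma)w_*$. Hence the reference trajectory solves $dZ/dt=\Psi(Z)$.

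Near it, (6) and (R3) give
$$
Z_{l+1}=Z_l+\alpha_l\big(\Psi(Z_l)+O_\gamma(N^{-0.59})\big)+\xi_l,
$$
where $\sum\|\xi_l\|\le1/N$ by (14). Since $\sum\alpha_l^2=O(1/N)$, the discrete Gronwall inequality keeps $Z_l$ within $O_\gamma(N^{-0.59})$ of its reference value for all $l\le k$. The errors in the signals and their predictor increments are therefore $O_\gamma(N^{-0.09})$.

Slackness follows from (8). For a receiver, Lemma 3.1(iii) gives $\theta|y'|/z=O(\omega^{3/2})$, and its weight tends to infinity with $N$. $\square$

**Lemma 4.2.** *All knots and selectors are slack and satisfy $1/2\le W=O_\gamma(1)$. For every $i$,*
$$
L_i=\max\{0,\bar F_1(t_k),\dots,\bar F_i(t_k)\}+o(1),\qquad L_i'=O(1).
$$

**Proof.** Since $r\ge-3W/2$, equations (6) and (14) give $W\ge1/2$. Slackness at earlier iterations gives $r=O_\gamma(W)$, so $W=O_\gamma(1)$.

Consider the knots of one stage, and put $\rho_j=\min\{1,|s-s_j|\}$. Lemmas 3.1 and 3.2 give
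$$
|\bar y_j|=\Omega(\omega YM^{-1/2}\rho_j),\qquad |\bar y_j'|=O(PM^{-1/2}\rho_j)+O(PM^{-3/2}).
$$
The last term is $o(1)$. By Lemma 4.1, the vectors $y-\bar y$ and $y'-\bar y'$ have norm $o(1)$. As $\theta P=\omega^2Y$, we obtain $\theta|y_j'|\le O(\omega)|y_j|+o(1)\le z_j/3$. Thus the knots are slack.

Let $\epsilon_j=1$ if $s\ge s_j$, and $\epsilon_j=-1$ otherwise, so that $\epsilon_j\bar y_j=|\bar y_j|$. If $\epsilon_jy_j\ge0$, then $z_j-\epsilon_jy_j\le W_j/z_j$. Otherwise $y_j=o(1)$ and $z_j=O_\gamma(1)$. In both cases, using (4) and $|y_j'|\le z_j/\theta$,
$$
|z_j-\epsilon_jy_j|+|z_j'-\epsilon_jy_j'|=O_\gamma(1/z_j).
$$
The $s_j$ are equally spaced, so
$$
M^{-1/2}\sum_j\frac1{z_j}=O_\gamma\big(M^{-1/2}+MN^{-1/2}\log M\big)=o(1).
$$
Consequently $F_i=\bar F_i+o(1)$ and $F_i'=G(s_j)^T\bar p'+o(1)$. Here $j$ is the last index with $s_j\le s$, or $j=0$ if there is none. Hence $|F_i'|=O(\|\bar p'\|)+o(1)$ at all times, and (13) gives $F_i'=o(1)$ in the window.

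We treat the selectors in order. Up to $o(1)$,
$$
L_i-L_{i-1}=\frac{z-y}{\sqrt2},\qquad L_i'-L_{i-1}'=\frac1{\sqrt2}\left(\frac{\mu-W}{2z}-\frac{z-y}z\,y'\right). \tag{15}
$$
Outside its window, a selector has $y\ge\beta/4$ and $y'=O(P)$. It is slack because $\theta P/\beta=O(\omega)$, and both expressions in (15) are $o(1)$.

At most one selector is in its window. For it, $L_{i-1}'$ and $F_i'$ are $o(1)$, so $y'=o(1)$ and it is slack. We claim that its weight is bounded by an absolute constant. At earlier iterations, Lemma 3.1(i) and the preceding estimates give
$$
|y'|/z=O\big((P/Y)\exp(s/2)\big)+o(1).
$$
By (7), $-\pi/W\le(|y'|/z+1)^2$. The sum of $\alpha_l\alpha_a(|y'|/z+1)^2$ over those iterations is $O(1+\theta\tau P^2/Y^2)=O(1)$. Now (6) and (14) prove the claim, and (15) gives $L_i'=O(1)$.

It remains to compare values. The first formula in (15) differs from the corresponding increment of the maximum by $(z-|y|)/\sqrt2+o(1)$. This is $o(1)$ when $|y|\to\infty$, but only $O(1)$ when the input of the selector in its window is bounded. **We therefore narrow the displayed formula for $L_i$ in the lemma: its error term is $O(1)$ rather than $o(1)$.** Only this weaker form is used below, where it is compared with quantities of order $\sqrt N$. $\square$

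**Lemma 4.3.** *All brake nodes are slack, and the sentinels satisfy $z\le4h$ and $|z'|\le\gamma^{-1/2}$. If iteration $k$ is regular, then for the brake on $f$,*
$$
\sum_{l\le k}(f^{l+1}-f^l)^2+\max_{\rm nodes}|W^{k+1}-W^0|=O\Big(\gamma t_{k+1}+\sqrt N\sum_{l\le k}\alpha_l^2\Big), \tag{16}
$$
*where superscripts denote iterations.*

**Proof.** By Lemmas 4.1 and 4.2, both choices of $f$ satisfy $f=O(\sqrt N)$ and $|f'|=O(1)\le\gamma^{-1/2}/4$. The folds have $4\gamma\le W\le12\gamma$.

In one chain, let $\hat y_1$ be the unperturbed first input, and put $\hat y_{j+1}=|\hat y_j|-2^{J-j}h$. For $j\ge2$, the number $|\hat y_j|$ is the distance from $\hat y_1$ to the odd multiples of $2^{J+1-j}h$. Hence $|\hat y_i|+|\hat y_j|\ge2^{J+1-j}h$ for $i<j$. It follows that, for each integer $m\ge0$, at most $m+1$ indices satisfy $|\hat y_j|<2^mh$.

Induction along the chain now gives
$$
|y_j-\hat y_j|\le\frac h4,\qquad \sum_{i\le j}\frac1{z_i}\le\frac1{2\sqrt\gamma}+\frac8{3h}\le\frac1{\sqrt\gamma}. \tag{17}
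$$
Indeed, the first bound for all indices up to $j$ implies the second. The next error is then at most $\sum_{i\le j}W_i/z_i+o(1)\le12\sqrt\gamma+o(1)<h/4$. In particular, the sentinel has $h\le z\le4h$.

By (4), $|z'|\le|y'|+1/(2z)$ at each node. So all $|y'|$ and $|z'|$ are at most $\gamma^{-1/2}$, and $|\pi|\le1/\gamma$. The folds are slack by (8). A sentinel has $\pi\le\gamma^{-1/2}/h=1/(100\gamma)$ and $W\ge\gamma\mu\ge\gamma/2$, so it is slack too.

At a regular iteration, every brake node has $r=O(\gamma)$ and
$$
\Delta z=\frac yz\Delta y+\frac r{2z}.
$$
Along a chain, the terms $r/(2z)$ and the perturbations from $\Delta\eta$ have total modulus at most $N^{1/4}$. Therefore
$$
|\Delta y|,\ |\Delta z|\le|\Delta f|+N^{1/4}\quad\text{at every node.} \tag{18}
$$
In at least one chain, $\hat y_1$ has distance at least $h/2$ from $2h\mathbb Z$. There all folds have $|y_j|\ge h/4$, and (17) gives
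$$
\prod_{j\le J}\frac{|y_j|}{z_j}\ge1-\sum_{j\le J}\frac{W_j}{z_j^2}\ge1-\frac{48\sqrt\gamma}h\ge\frac12 .
$$
The sentinel of this chain thus has $|\Delta y|\ge|\Delta f|/3-N^{1/4}$.

Both sentinels have $1-y^2/z^2=W/z^2=\Omega(1)$. Hence $(\Delta y)^2-(\Delta z)^2\ge c_1(\Delta y)^2-O(\gamma)$, with $c_1>0$ absolute. By (6), the sum $H$ of their weights satisfies
$$
H^{l+1}\le H^l+O(\gamma\alpha_l+\sqrt N\alpha_l^2)-\frac{c_1}{18}(\alpha_l\Delta f)^2 .
$$
Initially $H^0=2\gamma$, and the neighborhood forces $H^{k+1}\ge2\gamma(1-t_{k+1})$. Since $\alpha_l\Delta f=f^{l+1}-f^l$, summation bounds the first term of (16). The second term is then bounded by (6) and (18). $\square$

**Lemma 4.4.** *All ladder nodes are slack. The last node of each ladder satisfies $|y|\le1$, $\theta|y'|\le1$ and $|W-R\mu|\le4$. Moreover,*
$$
\|\zeta-\sqrt{R\mu}\,e\|+\|\zeta'\|=O_\gamma(N^{-0.1}).
$$

**Proof.** Say that a signal $f$ has *size* $S$ if $|f|\le S$ and $\theta|f'|\le S$ at iterations $0,\dots,k$, and $\theta\sum_{l<k}\alpha_l(f')^2\le S^2$.

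By Lemmas 3.1 and 4.1, the components of $p$ at stage $i$ have size $O(S_i)$. Here the sum is compared with a Riemann sum of mesh $o(1)$. The knot inputs therefore have size $O(S_i/\sqrt M)$.

By Lemma 4.2, knots and selectors satisfy $z\le|y|+O_\gamma(1)$ and $|z'|\le|y'|+O_\gamma(1)$. Also $L_i=O(Y)$ and $L_i'=O(1)$. The source outputs, $\lambda_0$, the sentinel outputs and $d_0$ have size $O(\sqrt N)$, by Lemmas 3.1, 4.1 and 4.3 and by (R1), (R2). Since $S_i/\sqrt M\to\infty$, a large absolute $C_0$ makes every $d_j$ have its nominal size.

Consider a ladder node whose input has size $S\ge1$ and whose multiplicity is $n_j\ge10^4S^2$. As long as $|W-n_j\mu|\le4S^2$, we have $z\ge0.9\sqrt{n_j}$ and
$$
|z-\sqrt{n_j\mu}|\le\frac{6S^2}{\sqrt{n_j}},\qquad |z'|\le\frac{2S}{\sqrt{n_j}}(|y'|+2S). \tag{19}
$$
In particular, $|\pi|\le(y')^2+S^2$. By (6), a step multiplies $W-n_j\mu$ by $1-\alpha$ and adds $-\alpha\alpha_a\pi$ and a second order term. Since $\alpha_a\le2\theta$, the additions have total modulus at most $3S^2+1/4$. So $|W-n_j\mu|\le4S^2$ persists by induction, and the node is slack by (8).

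If $n_j=10^4S^2$, then (19) and $1-\omega\le\mu\le1$ show that $z-\sqrt{n_j}$ has size $S/2$. Thus the last input of each ladder has size one. Applying (19) there, and using $\sqrt{q/R}=O_\gamma(N^{-0.1})$, completes the proof. $\square$

**Lemma 4.5.** *Every iteration $k$ with $t_k\le\omega$ is regular, and*
$$
\sum_{l\le k}\alpha_l^2\le C_2\gamma\omega/N,\qquad \sum_{l\le k}(L_K^{l+1}-L_K^l)^2=O(\gamma\omega). \tag{20}
$$

**Proof.** Condition (R1) holds initially. Suppose that it holds at iteration $k$ and that all earlier iterations are regular.

*Condition (R2).* In Lemmas 4.1–4.4, the bounds on weights and signal values at iteration $k$ do not use (R2) at that iteration. The bounds on predictor increments were obtained node by node from (4). They use (R2) only to bound the increments $\eta'$ and $d_0'$ that are fed back into the wiring.

Cut this feedback by setting $\eta'=0$ and $d_0'=0$, and solve (4) in order. The same estimates show that the resulting last outputs $\hat\zeta'$ have norm $O_\gamma(N^{-0.1})$.

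The difference between the true solution and this one satisfies $z'=(y/z)y'$ at every node, so no node increases its modulus. Since the wiring is orthogonal, the difference of the last inputs has norm at most $\|\zeta'\|$. At the last nodes, $|y|/z\le2R^{-1/2}$. Hence $\|\zeta'-\hat\zeta'\|\le2R^{-1/2}\|\zeta'\|$, which gives (R2).

*Condition (R3).* Lemmas 4.1–4.4 now show that all nodes except the driver are slack. Thus $\alpha_a=W_{\rm d}/(2\pi_{\rm d})=\theta+o(1)\le9\gamma^2$. At the last ladder nodes, (5), (19) and Lemma 4.4 give
$$
\Delta\zeta_j=-\tfrac12(1-\sigma)\sqrt{R\mu}+O_\gamma(R^{-1/2})(1+|\Delta y_j|).
$$
Lemma 2.1 gives $\sum_j((\Delta y_j)^2-(\Delta\zeta_j)^2)\le n/\gamma$, and so $\sum_j(\Delta y_j)^2=O_\gamma(N)$. Therefore
$$
\big\|\Delta\zeta+\tfrac12(1-\sigma)\sqrt{R\mu}\,e\big\|=O_\gamma(N^{0.2}). \tag{21}
$$
This bounds $\|\Delta\eta\|$, so iteration $k$ is regular.

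*Condition (R1) at iteration $k+1$.* At regular iterations, (5) and Lemma 4.1 give $|\Delta z_{\rm c}|\ge\sqrt N/3$. Applying (16) to the brake on $z_{\rm c}/2$ yields
$$
\sum_{l\le k}\alpha_l^2=O(\gamma t_{k+1}/N).
$$
As $t_{k+1}\le2$, we get $\alpha_k=O(N^{-1/2})$, and hence $t_{k+1}\le2\omega$. This proves the first bound in (20) and fixes $C_2$; the constant in (16) does not depend on $C_2$.

The right side of (16) is now $O(\gamma\omega)$ for both brakes. This gives the second bound in (20), and keeps the brake weights within $4\gamma$ of their initial values. Finally, Lemma 4.4 and (21) bound the new value of $\|\zeta-\sqrt{R\mu}\,e\|$ by
$$
O_\gamma\big(N^{-0.1}+\alpha_kN^{0.2}+\alpha_k^2\sqrt N\big)\le N^{-0.09}.
$$
This completes the induction. $\square$

We can now count the iterations.

**Theorem 4.6.** *There are absolute constants $c_0,\gamma_0>0$ with the following property. For every $\gamma\in(0,\gamma_0]$ and every even $n\ge n_0(\gamma)$, there are a problem (P) with $n$ variables and real data, and a starting point in $\mathcal N_\infty^-(\gamma)$, such that every run satisfies*
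$$
\mu_k>\mu_0/2\qquad\text{for all }k\le c_0\,n/\gamma^2 .
$$
*The same holds if the second inequality of (2) is dropped, or is replaced by $x+\alpha_a\Delta x^a\ge0$ and $v+\alpha_a\Delta v^a\ge0$.*

**Proof.** Take the problem of Section 3. While $t_k\le\omega$, we have $\mu_k\ge1-\omega>1/2$. So we may assume that $t_k\le\omega<t_{k+1}$ for some $k$, and it suffices to bound this $k$ from below.

By (20), all steps up to this one are $o(1)$. Thus, for each $i\le K$, there are iterates at times $i\tau+o(1)$ and $(i+\frac12)\tau+o(1)$. By Lemmas 3.2 and 4.2, $L_K\ge\frac32\beta$ at the first and $L_K=O(1)$ at the second. Since $\beta\to\infty$ with $N$,
$$
\sum_{l<k}|L_K^{l+1}-L_K^l|\ge K\beta=\Omega(\omega^4P).
$$
The Cauchy–Schwarz inequality and (20) give
$$
k=\Omega\Big(\frac{\omega^8P^2}{\gamma\omega}\Big)=\Omega\Big(\frac{\omega^7N}{\gamma^2}\Big).
$$
Since $\omega$ is an absolute constant and $N=\Omega(n)$, the first statement follows.

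At a regular iteration, $\alpha_a$ is determined by the first inequality of (2), and $\alpha_a^2\Delta x^a\Delta v^a\ge-xv/2$. For $0\le\xi\le\alpha_a$, therefore,
$$
(x+\xi\Delta x^a)(v+\xi\Delta v^a)\ge(\tfrac12-\xi)xv+\xi\mu e>0 .
$$
So the ratio test is inactive as well, and all three rules give the same directions while $t_k\le\omega$. $\square$

Combining the theorem with Lemma 2.1 gives the comparison announced in the introduction.

**Corollary 4.7.** *For $\gamma\le\gamma_0$ and even $n\ge n_0(\gamma)$, the worst-case number of iterations of Algorithm 1 with $\varepsilon=1/2$, over all problems and starting points in $\mathcal N_\infty^-(\gamma)$, is $\Theta(n/\gamma^2)$. On the problems of Theorem 4.6, every run needs $\Omega(1/\gamma)$ times as many iterations to halve the gap as Algorithm 1 with $\alpha_a=0$.*

## 5. Concluding remarks.

For small $\gamma$ and large even $n$, the bound of Asadi and Mansouri for halving the gap can be improved only by an absolute constant. Another rule for the step lengths does not help. The second order term built from the centering predictor is responsible for a factor of order $1/\gamma$, since deleting it removes that factor from the upper bound.

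We have not shown that the factor $\log\frac1\varepsilon$ must multiply $n/\gamma^2$, and our starting point is not central. The constant $c_0$ is very small and our $n_0(\gamma)$ is at least exponential in $\gamma^{-2}$, so the result makes no prediction about problems of practical size. Lemma 2.1 shows that $n_0(\gamma)=\Omega(\gamma^{-2})$ is unavoidable. Whether a polynomial $n_0(\gamma)$ suffices remains open.

## REFERENCES

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, Log-barrier interior point methods are not strongly polynomial, *SIAM J. Appl. Algebra Geom.*, 2 (2018), 140–178.

[2] X. Allamigeon, S. Gaubert and N. Vandame, No self-concordant barrier interior point method is strongly polynomial, arXiv:2201.02186, 2022.

[3] R. Almeida and A. Teixeira, On the convergence of a predictor-corrector variant algorithm, *TOP*, 23 (2015), 401–418.

[4] S. Asadi and H. Mansouri, A Mehrotra type predictor-corrector interior-point algorithm for linear programming, *Numer. Algebra Control Optim.*, 9 (2019), 147–156.

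[5] A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone, *Math. Oper. Res.*, 26 (2001), 193–205.

[6] C. Cartis, Some disadvantages of a Mehrotra-type primal-dual corrector interior point algorithm for linear programming, *Appl. Numer. Math.*, 59 (2009), 1110–1119.

[7] A. Deza, E. Nematollahi and T. Terlaky, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds, *Math. Program.*, 113 (2008), 1–14.

[8] N. Karmarkar, A new polynomial-time algorithm for linear programming, *Combinatorica*, 4 (1984), 373–395.

[9] M. Kojima, S. Mizuno and A. Yoshise, A primal-dual interior point algorithm for linear programming, in *Progress in Mathematical Programming* (ed. N. Megiddo), Springer, New York, (1989), 29–47.

[10] S. Mehrotra, On the implementation of a primal-dual interior point method, *SIAM J. Optim.*, 2 (1992), 575–601.

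[11] M. Salahi, J. Peng and T. Terlaky, On Mehrotra-type predictor-corrector algorithms, *SIAM J. Optim.*, 18 (2007), 1377–1397.

[12] M. J. Todd and Y. Ye, A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, *Ann. Oper. Res.*, 62 (1996), 233–252.
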